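# Searching for Suppliers with Correlated Costs: A Tight Welfare Bound for Procurement with Endogenous Consideration Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A buyer divides her time between procuring from known suppliers and searching for new ones. Fershtman and Pavan (2025) implement the efficient policy when private costs are independent draws from a known distribution. We determine how much of this result survives when costs may be correlated, as they are when their distribution is unknown. We study dominant-strategy mechanisms with arbitrary transfers, and Bayesian mechanisms with limited liability and no expected deficit. Suppose the discount factor is $\delta$, and each search costs one period of delay and finds each remaining firm with probability $\rho$. In both classes, the largest share of first-best welfare that can be guaranteed is an explicit number $\gamma(\delta,\rho)<1$, whose infimum is $1/e$. It is attained by searching a fixed number of times and then holding an auction. The matching impossibility holds even when the buyer knows the number of firms, their quality, and the distribution of their surpluses up to scale. If discovery may accelerate over time, no positive share can be guaranteed.

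*Keywords:* Bidder solicitation, endogenous consideration sets, correlated costs, dynamic mechanism design, welfare guarantees.

## 1 Introduction

Models of sequential procurement usually assume that the buyer knows the distribution of her suppliers' costs. A buyer who has yet to find her suppliers often does not. Each bid then tells her something about the firms she has not met, and a bidder can exploit this inference to discourage further search.

Fershtman and Pavan (2025, henceforth FP) study a decision maker who builds her consideration set (CS) while experimenting with its members. Their Theorem 1 shows that an index policy is optimal, even when each discovery changes beliefs about later ones. Their Lemma 1 implements this policy in a procurement problem with private costs, assuming that costs are independent and have a known distribution. In this paper, we ask how far the implementation result can be pushed toward the generality of the index theorem.

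We give an exact worst-case answer for the welfare objective. We keep FP's search technology, under which a search takes one period and finds each remaining firm with probability $\rho$, but allow any joint distribution of costs. We consider two classes of mechanisms. In the first, truthful bidding is dominant and transfers are unrestricted. In the second, truthful bidding need only be a Bayesian equilibrium, but firms are paid at least their bids and the buyer runs no expected deficit. In either class, the best attainable guarantee, as a share of first-best welfare, is

$$
\gamma(\delta,\rho)\equiv\frac{1-\delta(1-\rho)}{\delta\rho}\,\max_{s\ge1}\ \delta^s\left[1-(1-\rho)^s\right], \tag{1}
$$

where $\delta$ is the discount factor and $s$ ranges over the integers. For example, $\gamma(0.9,0.1)\approx0.53$. When the buyer is patient and discovery is slow, $\gamma$ can be arbitrarily close to $1/e$.

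The guarantee is attained by fixing the number of searches in advance. In the worst case, therefore, incentives remove the entire benefit of adapting solicitation to what the buyer learns. The loss requires both correlation and gradual discovery. With FP's independent costs, or with a CS that arrives all at once, the second class contains a first-best mechanism.

The impossibility comes from a technology ladder. Firms of the newest vintage are rare and very valuable. A buyer who observed costs would recognize such a firm immediately and stop searching. But the newest vintage bears a teething cost, so a firm whose vintage has been superseded can pose as the frontier by overstating its cost. Deterring this requires either awarding that firm as much business as a frontier firm or paying it a reward. Dominant strategies force the first option. Under Bayesian incentives, the information rents of frontier firms leave almost nothing with which to fund the second.

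The same construction shows that two firms suffice for a loss approaching one third. It also shows that almost all welfare can be lost when discovery accelerates over time.

**Outline.** After reviewing related work, we describe the environment in Section 2 and state the results in Section 3. Section 4 examines the assumptions, and Section 5 concludes. Proofs are in the Appendix.

### 1.1 Related literature

The closest work besides FP is Gershkov and Moldovanu (2009, 2012). They show that learning about the distribution of arriving agents can make the efficient policy impossible to implement. They connect this to the failure of the reservation-price property in Rothschild (1974) and characterize a second-best policy. The underlying conflict between learning and incentives is thus theirs. Their agents must be served on arrival, whereas our firms can be recalled and paid at any date. Our contribution is to show that the conflict survives this freedom, in both classes above, and to compute its exact worst-case cost. We know of no earlier bound of this kind.

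Crémer, Spiegel, and Zheng (2007) solve for optimal search auctions with independent types. With correlated types, Crémer, Spiegel, and Zheng (2006) use side bets in the manner of Crémer and McLean (1988) to extract the full surplus with probability close to one. The team mechanism of Athey and Segal (2013) attains efficiency when deficits are permitted. Our bound measures what is lost when firms have limited liability and the buyer must break even. Mauras, Mohan, and Reiffenhäuser (2024) give approximation guarantees for stopping problems with interdependent values. Here, each firm knows its own cost.

The proofs borrow several ideas. Hiding a sample's rank behind an unknown scale is familiar from the secretary problem (Samuels, 1981; Ferguson, 1989). Correa, Dütting, Fischer, and Schewior (2019) and Schlag and Zapechelnyuk (2021) bound the loss from searching an unknown distribution. In those papers the loss is due to ignorance. Our buyer has the same prior as her first-best counterpart, and her loss is due entirely to incentives. Comparing total rents with total surplus follows Myerson and Satterthwaite (1983), and the difficulty of separating types with similar beliefs appears in Robert (1991) and Neeman (2004). The mechanism attaining our bound combines fixed-sample search (Stigler, 1961) with marginal-contribution payments, as in the bandit auction of Bergemann and Välimäki (2010).

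## 2 Model

In each period $t=0,1,\dots$, the buyer searches, procures one unit from a firm in her CS, or takes an outside option worth zero. The CS is initially empty, and delay is the only cost of search. All parties are risk neutral and share the discount factor $\delta\in(0,1)$. Payoffs are discounted to period 0 and multiplied by $1-\delta$.

**Firms.** The market consists of firms $1,\dots,N$. Firm $i$ privately knows its constant unit cost $c_i\in[0,1]$. The common prior over the finite number $N$ and the vector $(c_1,\dots,c_N)$ is arbitrary.

Successive uses of a firm give the buyer a random sequence of values in $[0,1]$, which she observes as they occur. These sequences are i.i.d. across firms and independent of the market. FP's "no news is bad news" process is an example. We say that *quality is known* if every use has value 1. In that case, $v_i\equiv1-c_i$ is firm $i$'s *surplus*.

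**The search technology.** Firm $i$ is found by the $d_i$-th search. The $d_i$ are i.i.d. on $\{1,2,\dots\}$ with cdf $H$, independently of everything else. Write

$$
C_s\equiv\{i:d_i\le s\},\qquad n_s\equiv|C_s|,\qquad \alpha\equiv\mathbb E[\delta^{d_i}].
$$

Discovery is *geometric* if $H(s)=1-a^s$, where $a\equiv1-\rho\in(0,1)$. This is the technology of FP's procurement application, and it gives $\alpha=\delta\rho/(1-\delta a)$.

**Objective.** Welfare $W$ is the expected discounted value of the units procured, net of their costs. First-best welfare $W^*$ is the maximum for a buyer who observes each firm's cost on discovering it. Treating a firm's identity and cost as its category, FP's index policy attains $W^*$.

**Mechanisms.** Each firm bids when it is discovered. The buyer commits to a possibly random rule that determines her actions and payments from the observed history. She may pay or charge any discovered firm at any date, and the rule may be tailored to the prior.

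Let $b=(b_1,\dots,b_N)$ list the bids that firms would submit if discovered. Let $Q_i(b)\in[0,1]$ and $P_i(b)\in\mathbb R$ be firm $i$'s expected discounted utilization and payment. These expectations are over discovery, quality, and the mechanism's randomization. The firm's payoff is $P_i(b)-c_iQ_i(b)$.

**Definition 1 (Admissible mechanisms).** A mechanism is *dominant-strategy* if, for all $i$, $c_i$, and $b_{-i}$, the bid $b_i=c_i$ maximizes firm $i$'s payoff. It is *viable* if it satisfies:

1. *Interim incentive compatibility:* given its own cost and truthful rivals, each firm maximizes its expected payoff by bidding truthfully.
2. *Limited liability:* $P_i(b)\ge b_iQ_i(b)$ for all $i$ and $b$.
3. *No deficit:* under truthful bidding, the buyer's ex ante expected payoff is nonnegative.

A mechanism is *admissible* if it is dominant-strategy or viable.

**Remark.** A firm's bid does not affect whether it is discovered, so conditioning on discovery leaves the incentive constraints unchanged. Telling entrants the date or earlier bids would only add constraints.

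## 3 The optimal guarantee and its implications

### 3.1 The optimal guarantee

Suppose discovery is geometric, and let $T$ attain the maximum in (1). For a fixed set of firms $C$ with costs $b$, let $V(C;b)$ be the optimal welfare in the bandit problem without search.

**Definition 2 (Fixed-search auction).** The buyer searches $T$ times and collects sealed bids. She then follows the Gittins index policy on $C_T$, treating bids as costs. Each firm $i\in C_T$ receives its bid for every unit it supplies. In period $T$, it also receives the lump sum
$$\frac{V(C_T;b)-V(C_T\setminus\{i\};b)}{1-\delta}.$$

**Theorem 1 (Optimal guarantee).** *Fix $\delta,\rho\in(0,1)$, and suppose discovery is geometric.*

1. *For every prior and every quality process, the fixed-search auction is both dominant-strategy and viable, and yields $W\ge\gamma(\delta,\rho)W^*$.*
2. *For every $\gamma'>\gamma(\delta,\rho)$, there is an environment in which $W^*>0$ and every admissible mechanism yields $W\le\gamma'W^*$. In this environment, $N$ and quality are known, and surpluses are i.i.d. draws from a known distribution multiplied by an unknown common scale.*
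3. *$1/e<\gamma(\delta,\rho)<1$, and $\inf_{\delta,\rho}\gamma(\delta,\rho)=1/e$.*

The constant has a simple interpretation. Suppose only one firm in the market is valuable. A buyer who recognizes it obtains the fraction $\alpha$ of its surplus. A buyer who must stop searching without knowing whether she has found it obtains $\max_s\delta^sH(s)$. The ratio of the second quantity to the first is $\gamma$.

Part (1) says that neither additional firms nor experimentation can make fixed search look worse than in this comparison. Part (2) says that incentives can put the buyer in the second position even though costs identify the valuable firm perfectly.

### 3.2 A technology ladder

We now construct the environment behind Part (2), allowing any $H$. Quality is known and $N$ is fixed. Choose an integer $K\ge2$ and set

$$
\varepsilon\equiv K^{-2},\qquad \lambda\equiv\varepsilon/N,\qquad \beta\equiv1-\lambda,\qquad L\equiv K^4.
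$$

For integers $j$, let $f_j\equiv K^{2(j-L)}$ and $g_j\equiv Kf_j$, so that $f_j<g_j<f_{j+1}$.

The newest vintage $\theta\in\{1,\dots,L\}$ has prior probability $\pi(\theta)$ proportional to $1/f_\theta$. Independently of $\theta$ and of one another, firms lag behind it by $k\in\{0,1,\dots\}$ steps with probability $\lambda\beta^k$. There are two kinds of firm:

- A *frontier* firm has lag 0 and surplus $f_\theta$.
- A *mature* firm has lag $k\ge1$ and surplus $g_{\theta-k}=K^{1-2k}f_\theta$.

Thus $f_\theta$ is the common scale. A frontier firm is better than every mature firm in its market, but worse than a firm of its own vintage would be once that vintage had matured. We call this environment the *$(N,K)$-ladder*.

Define

$$
m_N\equiv\frac1N\sup_\tau\mathbb E\left[\delta^\tau n_\tau\right], \tag{2}
$$

where $\tau$ ranges over randomized stopping rules that observe only which firms each search finds. Never stopping pays zero.

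**Theorem 2 (Welfare on the ladder).** *For every $\delta$, $H$, $N\ge1$, and $K\ge2$, every admissible mechanism in the $(N,K)$-ladder satisfies*

$$
\frac{W}{W^*}\le\frac{m_N+14/K}{\alpha\,(1-K^{-2})}.
$$

Three forces produce the bound. First, mature firms contribute little welfare, so what matters is how much a frontier firm is used.

Second, a firm claiming $f_j$ cannot, on average, be used much more than one claiming $g_j$. Under dominant strategies, this is ordinary monotonicity. Under Bayesian incentives, the two types hold nearly the same beliefs about their rivals, so any difference in utilization must be made up to the mature type in rent. The prior has the equal-revenue form, and a frontier firm can understate its vintage by one step with little risk of contradiction. Frontier firms therefore keep nearly all the surplus they create, and the buyer cannot finance the additional rent.

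Third, mature bids reveal almost nothing about whether the best vintage has been found. Once the distinction between $f_j$ and $g_j$ is unusable, the buyer can do little better than count the firms she has met. This is the problem in (2).

### 3.3 Implications for market size, discovery, and subsidies

The *worst-case share* of a family of environments is the infimum, over its members with $W^*>0$, of the supremum of $W/W^*$ over admissible mechanisms.

**Proposition 1 (Extent of the loss).**

1. ***Two firms.*** *With geometric discovery, $\delta=1/(1+\rho)$, and $N=2$, the worst-case share is at most $2/(3-\rho)$.*
2. ***Accelerating discovery.*** *If $\Pr(d_i=s)$ is proportional to $\delta^{-s}$ on $\{1,\dots,S\}$, the worst-case share is at most $1/[(1-\delta)S]$.*
3. ***Small subsidies.*** *Suppose discovery is geometric and viable mechanisms are allowed an expected deficit of up to $\eta W^*$, where $0<\eta\le1/4$. The worst-case share is then at most $(\gamma+18\sqrt\eta/\alpha)/(1-\eta)$.*

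Part (1) shows that a substantial loss does not require a large market. Part (2) shows that no positive guarantee covers all the search technologies allowed by FP's index theorem, even at a fixed discount factor. Part (3) shows that the optimal guarantee does not jump when the budget is slightly relaxed.

## 4 Discussion

**Independent costs.** Under FP's assumptions on costs, take the welfare-maximizing mechanism of their Lemma 1 and set its additive constant to zero. It is efficient and interim incentive compatible. It pays each firm its bid plus a nonnegative lump sum, so it satisfies limited liability.

By the envelope theorem, the lump sum is the gain in continuation welfare from the firm's having its actual cost rather than the highest one. This gain is at most the surplus the firm generates, by the argument in Step 1 of the proof of Theorem 1. The mechanism is therefore viable. (FP also describe truthful bidding as weakly dominant. Their lump sums presume truthful later entrants, and we use only the interim property.)

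**Immediate discovery.** If $H(1)=1$, the auction of Definition 2 with $T=1$ is first best for every prior. It is also dominant-strategy and viable. Correlation matters only because it bears on the decision to keep searching.

**Unlimited subsidies.** The no-deficit condition cannot be dropped. On the ladder, use the team mechanism of Athey and Segal (2013): follow the first-best policy, treating bids as costs, and pay the supplier its bid. In every period after a firm enters, also pay it 1 plus the reported surplus of any rival that supplies.

Limited liability holds. With truthful rivals, a firm's payoff differs from total welfare by terms that its bid cannot affect. A misreport merely induces another feasible policy, so truthful bidding is optimal and the first best is attained.

**Full support.** Some bid profiles have zero probability on the ladder, but the bound does not depend on this. Mix the prior, with weight $\zeta$, with a product distribution that has full support on the ladder's countable type set. In the proof, the lower bounds on rents and on $W^*$ are multiplied by $1-\zeta$, and the upper bound on $W$ rises by at most $\zeta$. The bound of Theorem 2 is recovered as $\zeta\to0$, with limited liability imposed only at profiles of positive probability.

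## 5 Conclusions

The index characterization of optimal search accommodates learning about undiscovered alternatives. Its implementation with private costs is more fragile. Under geometric discovery, both dominant-strategy and viable mechanisms can guarantee exactly the share $\gamma(\delta,\rho)$ of first-best welfare, and a predetermined number of searches achieves it.

This is a worst-case statement. The ladder has widely dispersed surpluses, and a higher surplus can be worse news about the market. The best guarantee under a monotone likelihood ratio condition remains open, as does the subsidy needed for efficiency.

## References

Athey, S. and I. Segal (2013). "An efficient dynamic mechanism." *Econometrica*, 81(6), 2463–2485.

Bergemann, D. and J. Välimäki (2010). "The dynamic pivot mechanism." *Econometrica*, 78(2), 771–789.

Correa, J., P. Dütting, F. Fischer, and K. Schewior (2019). "Prophet inequalities for i.i.d. random variables from an unknown distribution." *Proceedings of the ACM Conference on Economics and Computation*, 3–17.

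Crémer, J. and R. McLean (1988). "Full extraction of the surplus in Bayesian and dominant strategy auctions." *Econometrica*, 56(6), 1247–1257.

Crémer, J., Y. Spiegel, and C. Zheng (2006). "Optimal search auctions with correlated bidder types." *Economics Letters*, 93, 94–100.

Crémer, J., Y. Spiegel, and C. Zheng (2007). "Optimal search auctions." *Journal of Economic Theory*, 134, 226–248.

Ferguson, T. (1989). "Who solved the secretary problem?" *Statistical Science*, 4(3), 282–289.

Fershtman, D. and A. Pavan (2025). "Searching for 'arms': Experimentation with endogenous consideration sets." Working paper, July.

Gershkov, A. and B. Moldovanu (2009). "Learning about the future and dynamic efficiency." *American Economic Review*, 99(4), 1576–1587.

Gershkov, A. and B. Moldovanu (2012). "Optimal search, learning and implementation." *Journal of Economic Theory*, 147(3), 881–909.

Mauras, S., D. Mohan, and R. Reiffenhäuser (2024). "Optimal stopping with interdependent values." arXiv:2404.06293.

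Myerson, R. and M. Satterthwaite (1983). "Efficient mechanisms for bilateral trading." *Journal of Economic Theory*, 29(2), 265–281.

Neeman, Z. (2004). "The relevance of private information in mechanism design." *Journal of Economic Theory*, 117(1), 55–77.

Robert, J. (1991). "Continuity in auction design." *Journal of Economic Theory*, 55(1), 169–179.

Rothschild, M. (1974). "Searching for the lowest price when the distribution of prices is unknown." *Journal of Political Economy*, 82(4), 689–711.

Samuels, S. (1981). "Minimax stopping rules when the underlying distribution is uniform." *Journal of the American Statistical Association*, 76, 188–197.

Schlag, K. and A. Zapechelnyuk (2021). "Robust sequential search." *Theoretical Economics*, 16(4), 1431–1470.

Stigler, G. (1961). "The economics of information." *Journal of Political Economy*, 69(3), 213–225.

Whittle, P. (1980). "Multi-armed bandits and the Gittins index." *Journal of the Royal Statistical Society B*, 42(2), 143–149.

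## A Proofs

We prove Theorem 2 first, since Part (2) of Theorem 1 follows from it.

**Proof of Theorem 2.** Throughout this proof, we identify a bid with the surplus it claims. For $j\le L-1$, let $G_j$ assign probability $\lambda\beta^k$ to $g_{j-k}$, for $k\ge0$. Memorylessness of the lags gives two facts:

- **(F1)** Given $\theta$, a firm's lag is at least $r\ge1$ with probability $\beta^r$. Conditional on this event, its surplus has distribution $G_{\theta-r}$.
- **(F2)** A draw from $G_j$ equals $g_j$ with probability $\lambda$. Otherwise, it has distribution $G_{j-1}$.

We also use $\beta^n\ge1-n\lambda$. In particular, $\beta^N\ge1-\varepsilon$ and $\beta^{2N}\ge1-2\varepsilon$.

Fix an admissible mechanism. With the rivals' bids $b_{-i}$ drawn i.i.d. from $G_{j-1}$, define

$$
x_j\equiv\frac1N\sum_i\mathbb E\,Q_i(f_j,b_{-i}),\qquad z_j\equiv\frac1N\sum_i\mathbb E\,Q_i(g_j,b_{-i}),
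$$

for $1\le j\le L$ and $0\le j\le L-1$, respectively. Let

$$
\bar x\equiv\frac1L\sum_{j=1}^{L}x_j,\qquad \bar z\equiv\frac1L\sum_{j=0}^{L-1}z_j.
$$

All these numbers lie in $[0,1]$. Finally, let $u\equiv LN\lambda\,\pi(\theta)f_\theta>0$, which does not depend on $\theta$.

**Lemma 1.** *$W^*\ge u\alpha(1-\varepsilon)$ and $W\le u(\bar x+\bar z/K+3\varepsilon)$.*

*Proof.* A buyer who observes costs can search until she finds a frontier firm and then use it forever. Firm $i$ is the only frontier firm with probability $\lambda\beta^{N-1}$, in which case this policy yields $\delta^{d_i}f_\theta$. Its payoff is nonnegative otherwise. Summing over $i$ and $\theta$ proves the first inequality.

For the second, split $W=\sum_i\mathbb E[v_iQ_i]$ according to firm $i$'s lag.

*Lag 0* has probability $\lambda$. With probability at least $1-\varepsilon$, all rivals have lag at least 1, and by (F1) their bids are then i.i.d. from $G_{\theta-1}$. Bounding $Q_i$ by 1 on the complementary event, the contribution is at most $u(\bar x+\varepsilon)$.

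*Lag 1* has probability at most $\lambda$ and gives surplus $g_{\theta-1}=f_\theta/K$. With probability at least $1-2\varepsilon$, all rivals have lag at least 2, and their bids are then i.i.d. from $G_{\theta-2}$. The contribution is at most $u(\bar z+2\varepsilon)/K\le u(\bar z/K+\varepsilon)$.

*Larger lags* contribute at most $u\sum_{k\ge2}K^{1-2k}\le u\varepsilon$. □

**Lemma 2.** *$\bar x\le\bar z+10/K$.*

*Proof.* Suppose first that the mechanism is dominant-strategy. Adding the two incentive constraints between $f_j$ and $g_j$ gives

$$
(g_j-f_j)\left[Q_i(g_j,b_{-i})-Q_i(f_j,b_{-i})\right]\ge0.
$$

Thus $x_j\le z_j$ for $1\le j\le L-1$, and $\bar x\le\bar z+1/L$.

Now suppose that the mechanism is viable. Let $R$ be the sum of the firms' ex ante payoffs under truthful bidding. The buyer's payoff is $W-R$, so $R\le W$.

By limited liability, a firm with surplus $v$ that claims $v'\le v$ earns at least $(v-v')Q_i(v',b_{-i})\ge0$ against every $b_{-i}$. By interim incentive compatibility, we may therefore bound each type's contribution to $R$ from below by choosing such a claim and counting its earnings on any one event. Let

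$$
\hat x\equiv\frac1L\sum_{j=1}^{L-1}x_j\ge\bar x-\varepsilon.
$$

*Frontier types.* For $1\le j\le L-1$, let type $f_{j+1}$ claim $f_j$. Its margin per unit is $(1-\varepsilon)f_{j+1}$. Count only the event that $\theta=j+1$, its own lag is 0, and every rival's lag is at least 2. This event has probability $\pi(j+1)\lambda\beta^{2N-2}$, and on it the rivals' bids are i.i.d. from $G_{j-1}$. Summing over firms and over $j$, these types contribute at least

$$
u(1-\varepsilon)(1-2\varepsilon)\hat x\ge u(\bar x-4\varepsilon).
$$

*Mature types.* For $1\le j\le L-1$, let type $g_j$ claim $f_j$. Its margin is $(1/K-\varepsilon)f_{j+1}$. Count only the event that $\theta=j+1$, its own lag is 1, and every rival's lag is at least 2. This event has probability $\pi(j+1)\lambda\beta^{2N-1}$, and the rivals' bids are again i.i.d. from $G_{j-1}$. These types contribute at least

$$
u(1/K-\varepsilon)(1-2\varepsilon)\hat x\ge u(\bar x/K-3\varepsilon).
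$$

All remaining types contribute nonnegative amounts. Together with Lemma 1, this yields

$$
\bar x+\frac{\bar x}{K}-7\varepsilon\ \le\ \frac Ru\ \le\ \frac Wu\ \le\ \bar x+\frac{\bar z}{K}+3\varepsilon. \tag{3}
$$

Hence $\bar x-\bar z\le10K\varepsilon=10/K$. □

**Lemma 3.** *$\bar z\le m_N+2\varepsilon$.*

*Proof.* Fix the bids $b$ and the vector $d=(d_1,\dots,d_N)$. Number the periods in which the buyer does not search by $\ell=0,1,\dots$. Let $s_\ell$ be the number of searches preceding the $\ell$-th such period, with $s_\ell=\infty$ if that period never occurs. Its calendar date is $\ell+s_\ell$. Define

$$
y_s\equiv(1-\delta)\sum_{\ell\ge0}\delta^\ell\Pr(s_\ell=s\mid b,d).
$$

These numbers have three properties:

(a) $y_s\ge0$ and $\sum_sy_s\le1$.

(b) $y_s$ depends only on the identities, discovery numbers $d_i$, and bids of the firms in $C_s$, because the mechanism observes nothing else before search $s+1$.

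(c) Given $(b,d)$, firm $i$'s utilization is at most $\sum_{s\ge d_i}\delta^sy_s$.

For fixed $b$, (a) and (b) say that $(y_s)$ gives the stopping probabilities of a rule allowed in (2). Averaging over $d$ therefore gives

$$
\mathbb E\sum_s\delta^sn_sy_s\le Nm_N\qquad\text{for every }b. \tag{4}
$$

Let $\mathbb E_j$ denote expectation when all $N$ bids are i.i.d. from $G_j$ and independent of $d$. Set $Y_j\equiv\mathbb E_j\sum_s\delta^sy_s\in[0,1]$. Under $\mathbb E_j$, the $N$ events "only firm $i$ bids $g_j$" are disjoint, and each has probability $\lambda\beta^{N-1}$. Thus, for $0\le j\le L-1$,

$$
\begin{aligned}
N\lambda\beta^{N-1}z_j
&\le\mathbb E_j\sum_s\delta^sy_s\,\mathbf 1\{\text{some firm in }C_s\text{ bids }g_j\}\\
&=Y_j-\mathbb E_{j-1}\sum_s\delta^s\beta^{n_s}y_s\\
&\le Y_j-Y_{j-1}+\lambda Nm_N.
\end{aligned}
$$

The first line uses (c) and (F2). For the second, condition on $d$. No firm in $C_s$ bids $g_j$ with probability $\beta^{n_s}$. On that event, the bids in $C_s$ are i.i.d. from $G_{j-1}$, and by (b) no other bids affect $y_s$. The third line uses $\beta^{n_s}\ge1-\lambda n_s$ and (4).

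Sum over $j=0,\dots,L-1$, so that the terms $Y_j-Y_{j-1}$ telescope to at most 1. Dividing by $LN\lambda=1/\varepsilon$ gives $\beta^{N-1}\bar z\le m_N+\varepsilon$. The claim follows because $\beta^{N-1}\ge1-\varepsilon$ and $\bar z\le1$. □

The three lemmas give

$$
W/u\le m_N+11/K+5\varepsilon\le m_N+14/K.
$$

Dividing by $W^*/u\ge\alpha(1-\varepsilon)$ completes the proof. ■

**Proof of Theorem 1.**

**Part (1).** We verify the incentive properties, bound the first best, and then compare the two welfare levels.

*Step 1.* Condition on $C_T=C$, which does not depend on the bids. Let $q_i$ be firm $i$'s utilization measured from period $T$. Its payoff is $\delta^T$ times

$$
(b_i-c_i)q_i+V(C;b)-V(C\setminus\{i\};b).
$$

The last term does not depend on $b_i$. The first two sum to the welfare of the chosen policy when costs are $(c_i,b_{-i})$, which is maximized by bidding $c_i$. The auction is therefore dominant-strategy, and hence interim incentive compatible. Lump sums are nonnegative, so limited liability holds.

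Let $A_i$ be the expected discounted value, net of its bid, that firm $i$ generates from period $T$. Then $\sum_iA_i=V(C;b)$. Without firm $i$, the buyer could simulate its outcomes and take the outside option whenever the policy selects it. Thus $V(C\setminus\{i\};b)\ge V(C;b)-A_i$. The normalized lump sums therefore total at most $V(C;b)$, and there is no deficit.

*Step 2.* Let $M(s)\equiv\mathbb E\,V(C_s;c)$. We claim that

$$
W^*\le(1-\delta)\sum_{s\ge0}\delta^sM(s). \tag{5}
$$

Fix a policy, and condition on the market and on $d$. Define $s_\ell$ as in Lemma 3. Let $U_\ell\in[-1,1]$ be the net surplus in the $\ell$-th period without search, or zero if there is no such period. Since $\delta^{s_\ell}=(1-\delta)\sum_{s\ge s_\ell}\delta^s$, conditional welfare equals

$$
(1-\delta)\sum_{s\ge0}\delta^s\;\mathbb E\Big[(1-\delta)\sum_{\ell\ge0}\delta^\ell U_\ell\mathbf 1\{s_\ell\le s\}\Big].
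$$

For each $s$, the expectation is the payoff of a feasible policy for the fixed set $C_s$. That policy imitates the original one and skips its searches, whose outcomes are fixed by the conditioning. It takes the outside option forever once search $s+1$ is called for. Its payoff is at most $V(C_s;c)$, which proves (5).

*Step 3.* We use the following formula of Whittle (1980), which is also the case without search of FP's Theorem 1(3) and Lemma 5. If $\kappa_i(v)\in\{0,1,\dots,\infty\}$ is the number of uses of firm $i$ until its Gittins index is first at most $v$, then

$$
V(C;c)=\int_0^1\Big(1-\prod_{i\in C}\big(1-r_i(v)\big)\Big)dv,\qquad r_i(v)\equiv1-\mathbb E\big[\delta^{\kappa_i(v)}\mid c_i\big].
$$

Given the market and $v$, mark each firm $i$ independently with probability $r_i(v)$. The integrand is the probability that $C$ contains a marked firm. If $k$ firms are marked, $C_s$ contains one of them with probability $1-a^{ks}$. Consequently,

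$$
M(s)=\sum_{k\ge1}w_k(1-a^{ks}),\qquad w_k\equiv\int_0^1\Pr(\text{exactly }k\text{ firms are marked at }v)\,dv.
$$

The auction yields $W=\delta^T\sum_kw_k(1-a^{kT})$, while (5) gives

$$
W^*\le\sum_kw_k\,\frac{\delta(1-a^k)}{1-\delta a^k}.
$$

The ratio of the coefficients of $w_k$ in these two sums is $\delta^{T-1}\varphi_T(a^k)$, where

$$
\varphi_t(y)\equiv(1-\delta y)\sum_{r=0}^{t-1}y^r=1+(1-\delta)\sum_{r=1}^{t-1}y^r-\delta y^t.
$$

For $k=1$, the ratio is $\gamma$. It remains to show that $\varphi_T(a^k)\ge\varphi_T(a)$.

For every $t\ge1$, the function $\varphi_t'(y)/y^{t-1}$ is nonincreasing on $(0,1]$. Hence $\varphi_t$ attains its minimum over any closed subinterval of $[0,1]$ at an endpoint. In particular, $\varphi_T(a^k)\ge\min\{1,\varphi_T(a)\}$.

The optimality of $T$ gives $\delta(1-a^T)\ge1-a^{T-1}$, which is trivial if $T=1$. Therefore

$$
(1-a)\varphi_T(a)=1-a^T-\delta a(1-a^T)\le1-a^T-a(1-a^{T-1})=1-a.
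$$

Thus $\varphi_T(a)\le1$, and $\varphi_T(a^k)\ge\varphi_T(a)$ as required.

**Part (2).** For any $H$, the variable $n_s/N$ has mean $H(s)$ and variance at most $1/(4N)$. Hence

$$
m_N\le\max_s\delta^sH(s)+\sum_{s\ge1}\delta^s\,\mathbb E\Big|\frac{n_s}{N}-H(s)\Big|\le\max_s\delta^sH(s)+\frac{\delta}{2(1-\delta)\sqrt N}. \tag{6}
$$

Under geometric discovery, $\max_s\delta^sH(s)=\alpha\gamma$. Apply Theorem 2 with $N$ and $K$ sufficiently large.

**Part (3).** We have $\delta^TH(T)\le\mathbb E[\delta^{d_i}\mathbf 1\{d_i\le T\}]<\alpha$, so $\gamma<1$.

For the lower bound, let $p\equiv1-\delta$ and $t\equiv\lfloor1/p\rfloor$, so that $1/(t+1)<p\le1/t$. By (1) and the endpoint property,

$$
\gamma\ge\delta^{t-1}\varphi_t(a)\ge\delta^{t-1}\min\{\varphi_t(0),\varphi_t(1)\}=tp(1-p)^{t-1}.
$$

The last expression increases in $p$ on $[0,1/t]$, so it is at least $(t/(t+1))^t>1/e$.

Finally, $1-a^s\le s\rho$ and $s\delta^s\le1/[e\ln(1/\delta)]\le1/[e(1-\delta)]$. Hence

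$$
\gamma\le\frac{1-\delta a}{e\,\delta(1-\delta)}.
$$

Letting $\rho\to0$ and then $\delta\to1$ shows that the infimum is $1/e$. ■

**Proof of Proposition 1.**

**Part (1).** Here $\alpha=1/2$. Let $\psi(0)=2/(3-\rho)$, $\psi(1)=1$, and $\psi(2)=2$. Then

$$
\delta\left[a^2\psi(0)+2\rho\right]=\psi(0),\qquad \delta(1+\rho)=\psi(1),\qquad 2\delta\le\psi(2).
$$

So $\delta^s\psi(n_s)$ is a nonnegative supermartingale that dominates $\delta^sn_s$. Optional stopping gives $m_2\le1/(3-\rho)$. Let $K\to\infty$ in Theorem 2.

**Part (2).** Write $\Pr(d_i=s)=h\delta^{-s}$ for $1\le s\le S$. Then $\alpha=hS$, and $\delta^sH(s)\le h/(1-\delta)$ for all $s$. Apply (6) and Theorem 2, and let $N,K\to\infty$.

**Part (3).** On the ladder,

$$
W^*\le\sum_i\mathbb E\,v_i\le u\Big(1+\sum_{k\ge1}K^{1-2k}\Big)\le2u.
$$

The proof of Theorem 2 uses the budget only in the middle inequality of (3), which now becomes $R/u\le W/u+2\eta$. The bound in Lemma 2 rises by $2K\eta$, and so

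$$
\frac W{W^*}\le\frac{m_N+14/K+2K\eta}{\alpha(1-K^{-2})}.
$$

Take $K=\lceil\eta^{-1/2}\rceil\ge2$. Then $14/K+2K\eta\le18\sqrt\eta$ and $K^{-2}\le\eta$. Letting $N\to\infty$ and using (6) gives the result. ■
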